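# Betti Numbers and the Number of Multipliers for Minmax Problems Involving Smooth or Lipschitz Arcwise Connected Functions

Claude

*Autonomous unpublished manuscript*

We bound the number of points $y$ needed in the optimality conditions for the problem

$$\min_x\ \max_{y\in Y}\phi(x,y)\quad\text{subject to } g(x)\le 0,$$

where $x$ ranges over an open subset of $\mathbb R^n$ and $Y$ is compact. The data are either continuously differentiable in $x$, or locally Lipschitz and arcwise connected with respect to the same arc, with compact sublevel sets. The bound depends only on $n$ and on the rational Betti numbers of the sets $Y(x)$ of maximizers. If all these sets are connected, Schmitendorf's bound $n+1$ drops to $\lfloor n/2\rfloor+1$. If their Betti numbers do not exceed those of $\mathbb{CP}^\infty$, it drops to $\lfloor\sqrt{n+1}\rfloor$. If they have no cohomology in odd degrees and total Betti number at most $c$, then $c$ points suffice in every dimension. Convex examples attain each of these bounds (the last for $c\le n+1$), and their Mond–Weir duals are infeasible with fewer points.

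## 1. INTRODUCTION

Schmitendorf [18] proved a multiplier rule for the static minmax problem

$$\text{(P)}\qquad \text{Minimize } f(x)=\max_{y\in Y}\phi(x,y)\quad\text{subject to } g_j(x)\le0,\ 1\le j\le m,\quad x\in X,$$

with differentiable data on $X\subseteq\mathbb R^n$. At a solution $x^*$, the rule involves at most $n+1$ points of $Y(x^*)$, where

$$Y(x)=\{y\in Y:\phi(x,y)=f(x)\}.$$

Mehra and Bhatia [15] studied (P) for the arcwise connected functions of Avriel and Zang [2]. Their optimality conditions and their dual involve an integer $\alpha$, the number of points taken from $Y(x^*)$, for which they give no bound.

Several ways of lowering $n+1$ are known. By the Fenchel–Bunt theorem (see [10]), $n$ points suffice when $Y(x^*)$ has at most $n$ components. Bárány and Karasev [3] lowered the Carathéodory number to $n-k+1$ for compact sets all of whose linear images in $\mathbb R^k$ are convex. Representations by points in faces of small dimension were obtained in [8, 13]. At the other extreme, one point suffices in the saddle point theorem of Debreu [7], where the sets of optimal responses are contractible. The same holds in the theorems of Ricceri [17], where these sets are connected and one variable ranges over an interval; see also [6]. Finally, linear algebra gives bounds of order $\sqrt n$ for symmetric and Hermitian matrices [1, 4, 16].

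Here we attach to a compact set $A$ numbers $w_r(A)$, computed from its Betti numbers. We prove that *$r$ points suffice whenever $w_r(Y(x))>n$ for all $x$*. This holds for continuously differentiable data without any convexity. It also holds for locally Lipschitz data that are arcwise connected with respect to the same arc and have compact sublevel sets. These hypotheses differ from those of [15], whose theorems we do not use. The principal cases are as follows, where $1\le c\le n+1$ and cohomology is rational.

| Hypothesis on every $Y(x)$ | Exact number of points in the worst case |
|---|---|
| connected | $\lfloor n/2\rfloor+1$ |
| at most $c$ components | $\lfloor (n+1+c)/2\rfloor$ |
| at most $c$ components, no cohomology in degrees $1,\dots,d-1$ | $c+\lfloor (n+1-c)/(d+1)\rfloor$ |
| Betti numbers at most those of $\mathbb{CP}^\infty$ | $\lfloor\sqrt{n+1}\rfloor$ |
| no odd cohomology, total Betti number at most $c$ | $c$ |

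The first line applies when each $-\phi(x,\cdot)$ is $Q$-connected along arcs that may depend on $x$. It remains sharp when these functions are arcwise connected. The fourth line shows that the square root bound for Hermitian matrices follows from the Betti numbers of projective space alone. In the last line the parity assumption cannot be removed. We do not claim that the general bound is sharp for every sequence of Betti numbers.

The proof applies a fixed point theorem of Eilenberg–Montgomery type [9] to the symmetric joins of the sets $Y(x)$. The topology of symmetric joins was studied by Kallel and Karoui [12], and the rational computation we need goes back to Macdonald [14]. We are not aware of an earlier use of it to bound the number of multipliers. Section 2 contains the topological tools, Section 3 the optimality conditions, Section 4 the lower bounds, and Section 5 the consequences for duality.

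## 2. PRELIMINARIES

DEFINITION 2.1 [2]. Let $S$ be a subset of a Euclidean space. A function $\varphi:S\to\mathbb R$ is *arcwise connected* (CN) if any $x^1,x^2\in S$ are joined by a continuous arc $H_{x^1,x^2}:[0,1]\to S$ with

$$\varphi(H_{x^1,x^2}(\theta))\le(1-\theta)\varphi(x^1)+\theta\varphi(x^2),\qquad 0\le\theta\le1.$$

It is *$Q$-connected* (QCN) if this holds with $\max\{\varphi(x^1),\varphi(x^2)\}$ on the right. A family of functions is CN *with respect to the same arc* if one choice of arcs serves all its members.

As in [15], $\varphi^+(H_{x^1,x^2}(0))$ denotes the right derivative of $\varphi\circ H_{x^1,x^2}$ at $0$. If it exists and $\varphi$ is CN along this arc, then

$$\varphi(x^2)-\varphi(x^1)\ge\varphi^+(H_{x^1,x^2}(0)).\tag{2.1}$$

Cohomology of compact spaces is Čech cohomology with rational coefficients; we refer to [20] for its standard properties. For a nonempty compact metric space $A$, let $\beta_q(A)=\dim\tilde H^q(A)$ be the *reduced* Betti numbers, which may be infinite. The *total Betti number* of $A$ is $1+\sum_q\beta_q(A)$.

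DEFINITION 2.2. Form a list of positive integers as follows.

* For even $q\ge0$, enter $q+1$ exactly $\beta_q(A)$ times.
* For odd $q$ with $\beta_q(A)>0$, enter $q+1$ infinitely many times.

Then $w_r(A)$ is the least possible sum of $r$ entries of the list. If there are fewer than $r$ entries, $w_r(A)=\infty$.

LEMMA 2.1. *Let $n,c,d$ be positive integers. Then $w_r(A)>n$ in each of the following cases.*

(a) *$A$ has at most $c\le n+1$ components, $\beta_q(A)=0$ for $0<q<d$, and $r=c+\lfloor(n+1-c)/(d+1)\rfloor$.*

(b) *$A$ is connected, $\beta_q(A)=0$ for odd $q$, $\beta_q(A)\le1$ for even $q$, and $r=\lfloor\sqrt{n+1}\rfloor$.*

(c) *$\beta_q(A)=0$ for odd $q$, the total Betti number of $A$ is at most $c$, and $r=c$.*

*Proof.* In case (a), at most $c-1$ entries equal $1$ and the others are at least $d+1$. Hence

$$w_r(A)\ge c-1+(r-c+1)(d+1)\ge c-1+(n+2-c)=n+1.$$

In case (b), $w_r(A)\ge3+5+\dots+(2r+1)=(r+1)^2-1>n$. In case (c), the list has at most $c-1$ entries. ∎

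The join $A^{*r}$ consists of the tuples $(\lambda_1,a^1,\dots,\lambda_r,a^r)$ with $a^i\in A$, $\lambda_i\ge0$ and $\sum\lambda_i=1$, where $a^i$ is disregarded if $\lambda_i=0$. The *symmetric join* $J_r(A)$ is its quotient by the symmetric group $\mathfrak S_r$. It is compact and metrizable. We write its points as $\xi=[\lambda_i,a^i]$. If $u$ is continuous on $A$, then $\xi\mapsto\sum\lambda_iu(a^i)$ is continuous on $J_r(A)$. If $B\subseteq A$ is closed, then $J_r(B)$ is a closed subspace of $J_r(A)$.

LEMMA 2.2 (cf. [12, 14]). *If $w_r(A)>n$, then $\tilde H^q(J_r(A))=0$ for $0\le q<n$.*

*Proof.* Let $CA$ be the cone with base $A$, and put $V=H^*(CA,A)$. Then $V^0=0$ and $V^{q+1}\cong\tilde H^q(A)$.

The subspace of $(CA)^r$ in which at least one coordinate lies in the base is equivariantly homeomorphic to $A^{*r}$: divide the radial coordinates by their sum. Since $(CA)^r$ is contractible, the exact sequence of this pair and the Künneth formula for compact pairs give

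$$\tilde H^q(A^{*r})\cong H^{q+1}\big((CA,A)^r\big)\cong(V^{\otimes r})^{q+1}.$$

These isomorphisms are equivariant when interchanging adjacent tensor factors of degrees $s$ and $t$ carries the sign $(-1)^{st}$.

The rational Čech cohomology of the quotient of a compact Hausdorff space by a finite group is the invariant part of its cohomology [5, Chapter III, Section 7]. The invariant part of $V^{\otimes r}$ is

$$\bigoplus_{k=0}^r\Lambda^k(V^{\rm odd})\otimes\operatorname{Sym}^{r-k}(V^{\rm even}).$$

In a nonzero monomial, a basis element of $V^{\rm odd}$ occurs at most once, whereas one of $V^{\rm even}$ may be repeated. Every such monomial therefore has degree at least $w_r(A)$. Hence $\tilde H^q(J_r(A))=0$ whenever $q+1<w_r(A)$. ∎

The next result is proved by the classical method of chain approximation. The degree of acyclicity it requires depends on the dimension of $Z$, and not on that of $K$.

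THEOREM 2.1. *Let $K$ be a nonempty compact convex subset of a Euclidean space. Let $Z$ and $M$ be compact metric spaces, with $Z$ of covering dimension at most $n$. Let $R:K\to Z$ and $\pi:M\to K$ be continuous. Suppose that $\Gamma:Z\rightrightarrows M$ has closed graph and nonempty values, and that $\tilde H^q(\Gamma(z))=0$ for all $z$ and $0\le q<n$. Then there exist $p\in K$ and $\xi\in\Gamma(R(p))$ with $\pi(\xi)=p$.*

*Proof.* After a homeomorphism we may assume that $K$ is a simplex. Embed $M$ in the Hilbert cube $Q$, and extend $\pi$ to a continuous map $Q\to K$. Let $U(z,\varepsilon)$ be the open $\varepsilon$-neighborhood of $\Gamma(z)$ in $Q$, and let $B(z,\varepsilon)$ be the open ball in $Z$. All chains are rational and all cycles are reduced.

*Step 1.* We claim that for each $\varepsilon>0$ there is $\delta=\delta(\varepsilon)\in(0,\varepsilon)$ with the following property. For every $z\in Z$ there is $z'\in B(z,\varepsilon)$ such that each singular cycle of degree less than $n$ in

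$$W(z,\delta)=\bigcup_{z''\in B(z,\delta)}U(z'',\delta)$$

bounds in $U(z',\varepsilon)$.

Fix $z'$. The set $U(z',\varepsilon)$ contains a compact neighborhood $P$ of $\Gamma(z')$ that is the product of a finite polyhedron and a Hilbert cube. Thus $P$ has finite dimensional cohomology. The cohomology of $\Gamma(z')$ is the direct limit of the singular cohomology of its open neighborhoods. Hence, for some $\eta\in(0,\varepsilon)$, we have $U(z',2\eta)\subseteq P$, and this inclusion induces zero on reduced cohomology in degrees less than $n$. By duality it also induces zero on reduced homology in these degrees.

Since $\Gamma$ is upper semicontinuous, there is $\eta'\in(0,\eta)$ such that $\Gamma(z'')\subseteq U(z',\eta)$ for $z''\in B(z',2\eta')$. Cover $Z$ by finitely many of the balls $B(z',\eta')$, and let $\delta$ be their least radius. If $z$ lies in such a ball, then $W(z,\delta)\subseteq U(z',2\eta)$. This proves the claim.

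*Step 2.* Fix $\varepsilon>0$. Put $\varepsilon_n=\varepsilon$ and $\varepsilon_{q-1}=\delta(\varepsilon_q/2)$ for $q=n,\dots,1$. Choose a finite cover of $Z$ by nonempty open sets $O_v$ of diameter less than $\varepsilon_0$ whose nerve $N$ has dimension at most $n$. For a simplex $\sigma$ of $N$, put $O_\sigma=\bigcap_{v\in\sigma}O_v$.

We construct points $z_\sigma\in Z$ and an augmentation preserving chain map $s$, from the oriented chains of $N$ to the singular chains of $Q$, such that

$$O_\sigma\subseteq B(z_\sigma,\varepsilon_q),\qquad \operatorname{supp}s(\sigma)\subseteq U(z_\sigma,\varepsilon_q),\qquad q=\dim\sigma.\tag{2.2}$$

For a vertex $v$, take $z_v\in O_v$ and let $s(v)$ be a point of $\Gamma(z_v)$. For a simplex $\sigma$ of dimension $q\ge1$, choose $z\in O_\sigma$. By (2.2) for the facets of $\sigma$, the cycle $s(\partial\sigma)$ lies in $W(z,\varepsilon_{q-1})$. Step 1 gives $z_\sigma\in B(z,\varepsilon_q/2)$ and a chain $s(\sigma)$ in $U(z_\sigma,\varepsilon_q/2)$ with boundary $s(\partial\sigma)$. Since $\varepsilon_0<\varepsilon_q/2$, (2.2) holds for $\sigma$.

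*Step 3.* Take a triangulation $T$ of $K$ of mesh less than $\varepsilon$, so fine that $R$ maps the closed star of each vertex $p$ into some $O_{\rho(p)}$. Then $\rho:T\to N$ is simplicial, and $R(\tau)\subseteq O_{\rho(\tau)}$ for every simplex $\tau$ of $T$.

For $u\in K$, let $\kappa(u)$ be a vertex of $T$ at which $u$ has largest barycentric coordinate. This coordinate is at least $1/(1+\dim K)$. By uniform continuity of the coordinates, $\kappa$ maps each set of sufficiently small diameter into the vertex set of one simplex. Applying $\kappa$ to vertices therefore defines a chain map $\kappa_\#$ from chains of sufficiently small singular simplices to the oriented chains of $T$.

Let $\operatorname{Sd}$ denote barycentric subdivision of singular chains. For large $k$, the map

$$\Theta=\kappa_\#\circ\operatorname{Sd}^k\circ\,\pi_\#\circ s\circ\rho_\#$$

is a well-defined, augmentation preserving chain endomorphism of $T$. Since $T$ is acyclic, its Lefschetz number is $1$. By the Hopf trace formula, some simplex $\tau$ occurs in $\Theta(\tau)$ with nonzero coefficient.

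Put $z=z_{\rho(\tau)}$. By (2.2), there is $\xi\in U(z,\varepsilon)$ such that $p=\kappa(\pi(\xi))$ is a vertex of $\tau$. Consequently

$$|\pi(\xi)-p|<\varepsilon,\qquad \operatorname{dist}(R(p),z)<\varepsilon,\qquad\operatorname{dist}(\xi,\Gamma(z))<\varepsilon.$$

Let $\varepsilon\to0$ and pass to a convergent subsequence. The closedness of the graph of $\Gamma$ gives the result. ∎

## 3. NECESSARY OPTIMALITY CONDITIONS

From now on, $X\subseteq\mathbb R^n$ is nonempty and open, $n\ge1$, and $Y$ is a nonempty compact subset of a Euclidean space. The functions $\phi$ and $g_j$ are continuous, and $m=0$ is allowed. We consider two settings. In the first we assume:

(A) $\nabla_x\phi$ exists and is continuous on $X\times Y$, and the $g_j$ are continuously differentiable.

In the second we assume:

(B-1) The functions $\phi(\cdot,y)$, $y\in Y$, and $g_j$, $1\le j\le m$, are CN with respect to the same arc.

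(B-2) These functions are locally Lipschitz on $X$, uniformly in $y$.

(B-3) For each real $a$, the set $X_a=\{x\in X:f(x)\le a,\ g_j(x)\le a\text{ for all }j\}$ is compact.

LEMMA 3.1. *Assume (A). Let $x^*\in X$, and suppose that $w_r(Y(x))>n$ for all $x$ in a neighborhood of $x^*$. Put $G(y)=\nabla_x\phi(x^*,y)$. Then every $z\in\operatorname{conv}G(Y(x^*))$ is a convex combination of $r$ points of $G(Y(x^*))$.*

*Proof.* Subtracting $\langle z,x\rangle$ from $\phi$ does not change the sets $Y(x)$, so we may assume $z=0$. Given $\varepsilon>0$, take a closed ball $K$ about $x^*$, of radius $t<\varepsilon$ and inside the given neighborhood, such that

$$|\phi(x,y)-\phi(x^*,y)-\langle G(y),x-x^*\rangle|\le\varepsilon t/2,\qquad x\in K,\ y\in Y.$$

Since $0\in\operatorname{conv}G(Y(x^*))$, this gives $f(x)\ge f(x^*)-\varepsilon t/2$ on $K$. Hence

$$\langle G(y),x-x^*\rangle\ge f(x)-f(x^*)-\varepsilon t/2\ge-\varepsilon t,\qquad x\in K,\ y\in Y(x).\tag{3.1}$$

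For $\xi=[\lambda_i,y^i]\in M=J_r(Y)$, define

$$\bar G(\xi)=\sum_{i=1}^r\lambda_iG(y^i),\qquad \pi(\xi)=x^*-\frac{t\,\bar G(\xi)}{\max\{|\bar G(\xi)|,\varepsilon\}}.$$

Let $\Gamma(x)=J_r(Y(x))$ for $x\in K$. Its graph is a continuous image of the compact set of all $(x,\lambda,y^1,\dots,y^r)$ with $y^i\in Y(x)$, and so it is closed.

By Lemma 2.2, Theorem 2.1 applies with $Z=K$ and $R$ the identity. We obtain $x\in K$ and $\xi\in J_r(Y(x))$ with $x=\pi(\xi)$. If $|\bar G(\xi)|>\varepsilon$, then

$$\langle\bar G(\xi),x-x^*\rangle=-t|\bar G(\xi)|<-\varepsilon t,$$

contrary to (3.1). Thus $|\bar G(\xi)|\le\varepsilon$. Letting $\varepsilon\to0$, we obtain by compactness a point $\xi\in J_r(Y(x^*))$ with $\bar G(\xi)=0$. ∎

THEOREM 3.1 (smooth data). *Assume (A). Let $x^*$ be a local solution of (P), and suppose that $w_r(Y(x))>n$ for all $x$ near $x^*$. Then there exist $y^1,\dots,y^r\in Y(x^*)$ and nonnegative multipliers $\lambda_i,\mu_j$, not all zero, such that $\mu_jg_j(x^*)=0$ for all $j$ and*

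$$\sum_{i=1}^r\lambda_i\nabla_x\phi(x^*,y^i)+\sum_{j=1}^m\mu_j\nabla g_j(x^*)=0.\tag{3.2}$$

*Proof.* As in [18], the origin lies in the convex hull of $G(Y(x^*))$ and the gradients of the active constraints. Otherwise, strict separation would give a direction of strict descent for $f$ and for all active constraints. Thus

$$\lambda_0z+\sum_j\mu_j\nabla g_j(x^*)=0$$

for some $z\in\operatorname{conv}G(Y(x^*))$ and some nonzero $(\lambda_0,\mu)\ge0$ with $\mu_jg_j(x^*)=0$. Apply Lemma 3.1 to $z$. ∎

In the second setting, gradients need not exist and the arcs need not depend continuously on their endpoints. We replace Lemma 3.1 by a theorem of the alternative.

LEMMA 3.2. *Assume (B-1)–(B-3), and suppose that $w_r(Y(x))>n$ for all $x\in X$. Let $\mu\in\mathbb R^m_+$ and $v\in\mathbb R$. Then exactly one of the following holds.*

(I) *There is $x\in X$ with $f(x)+\sum_j\mu_jg_j(x)<v$.*

(II) *There is $[\lambda_i,y^i]\in J_r(Y)$ with $\sum_i\lambda_i\phi(x,y^i)+\sum_j\mu_jg_j(x)\ge v$ for all $x\in X$.*

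*Proof.* Clearly (I) and (II) exclude each other. Suppose that both fail. For $\xi=[\lambda_i,y^i]\in M=J_r(Y)$, put

$$\ell(x,\xi)=\sum_i\lambda_i\phi(x,y^i)+\sum_j\mu_jg_j(x)-v.$$

Since (II) fails and $M$ is compact, there are $\eta>0$ and $x^1,\dots,x^N\in X$ such that the open sets $\{\xi:\ell(x^k,\xi)<-\eta\}$ cover $M$. A subordinate partition of unity gives a continuous map $\pi$ from $M$ to the standard simplex $K\subset\mathbb R^N$ with

$$\sum_k\pi_k(\xi)\,\ell(x^k,\xi)<-\eta,\qquad\xi\in M.\tag{3.3}$$

Let $\hat Y$ be the disjoint union of $Y$ and $\{1,\dots,m\}$. Define $F:X\to C(\hat Y)$ by $F(x)(y)=\phi(x,y)$ and $F(x)(j)=g_j(x)$. By (B-1) and induction,

$$\text{each convex combination of elements of }F(X)\text{ majorizes an element of }F(X).\tag{3.4}$$

Put

$$\varepsilon=\frac{\eta}{1+\sum_j\mu_j},\qquad a=\varepsilon+\max_k\|F(x^k)\|_\infty,\qquad Z=F(X_a).$$

By (B-2) and (B-3), $Z$ is compact and has Hausdorff dimension at most $n$. Its covering dimension is therefore at most $n$ [11, Chapter VII].

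For $p\in K$, let $h_p=\sum_kp_kF(x^k)$ and

$$Z_p=\{u\in F(X):u\le h_p+\varepsilon\}.$$

This is a nonempty closed subset of $Z$. Fix a probability measure $\nu$ of full support on $\hat Y$. The functional $E(u)=\int e^u\,d\nu$ is continuous, increasing and strictly convex on $C(\hat Y)$. It has a unique minimizer $R(p)$ on $Z_p$: if there were two, (3.4) applied to their midpoint would give an element of $Z_p$ with a smaller value.

We show that $R:K\to Z$ is continuous. Since $Z$ is compact, it suffices to prove that $p^l\to p$ and $R(p^l)\to u$ imply $u=R(p)$. Certainly $u\in Z_p$. By (3.4), choose $u^0\in F(X)$ with $u^0\le h_p$, and for $0<\theta<1$ choose $u^\theta\in F(X)$ with

$$u^\theta\le(1-\theta)R(p)+\theta u^0\le h_p+(1-\theta)\varepsilon.$$

Then $u^\theta\in Z_{p^l}$ for large $l$, so

$$E(u)\le E(u^\theta)\le(1-\theta)E(R(p))+\theta E(u^0).$$

Letting $\theta\to0$ and using uniqueness, we get $u=R(p)$.

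For $u=F(x)\in Z$, put $\Gamma(u)=J_r(Y(x))$. This is well defined, because $Y(x)$ is the set of maximizers of $u$ on $Y$. The graph of $\Gamma$ is closed, as in Lemma 3.1. By Lemma 2.2 and Theorem 2.1, there are $p\in K$, $x\in X_a$ and $\xi\in J_r(Y(x))$ with $R(p)=F(x)$ and $\pi(\xi)=p$. Using the failure of (I), the inequality $F(x)\le h_p+\varepsilon$, and (3.3), we obtain

$$0\le f(x)+\sum_j\mu_jg_j(x)-v=\ell(x,\xi)\le\sum_kp_k\,\ell(x^k,\xi)+\eta<0,$$

a contradiction. ∎

THEOREM 3.2 (arcwise connected data). *Assume (B-1)–(B-3). Let $x^*$ solve (P), and suppose that $w_r(Y(x))>n$ for all $x\in X$. Then there exist $y^1,\dots,y^r\in Y(x^*)$ and nonnegative multipliers $\lambda_i,\mu_j$, not all zero, such that $\mu_jg_j(x^*)=0$ for all $j$ and $x^*$ minimizes*

$$\sum_{i=1}^r\lambda_i\phi(\cdot,y^i)+\sum_{j=1}^m\mu_jg_j(\cdot)$$

*on $X$. In particular, if the right derivatives exist, then*

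$$\sum_{i=1}^r\lambda_i\phi^+(H_{x^*,x}(0),y^i)+\sum_{j=1}^m\mu_jg_j^+(H_{x^*,x}(0))\ge0,\qquad\forall x\in X.\tag{3.5}$$

*If some $\hat x\in X$ satisfies $g_j(\hat x)<0$ for all $j$, then one can take $\sum\lambda_i=1$.*

*Proof.* The function $f$ is CN along the arcs of (B-1). Hence the set

$$\{(f(x)-f(x^*),g(x)):x\in X\}+\mathbb R^{m+1}_+$$

is convex. It does not meet the open negative orthant. Separation gives a nonzero $(\lambda_0,\mu)\ge0$ with

$$\lambda_0(f(x)-f(x^*))+\sum_j\mu_jg_j(x)\ge0,\qquad x\in X.$$

Taking $x=x^*$ shows that $\mu_jg_j(x^*)=0$. If $\hat x$ exists, taking $x=\hat x$ shows that $\lambda_0>0$.

If $\lambda_0=0$, take all $\lambda_i=0$ and any $y^i\in Y(x^*)$. Otherwise normalize $\lambda_0=1$ and apply Lemma 3.2 with $v=f(x^*)$. Alternative (II) holds. At $x=x^*$ it must be an equality, so $y^i\in Y(x^*)$ whenever $\lambda_i>0$. The other $y^i$ can be replaced by points of $Y(x^*)$. This proves the minimum property, and (3.5) follows by differentiation along the arcs. ∎

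COROLLARY 3.1. *In Theorems 3.1 and 3.2, the hypothesis on $w_r$ may be replaced by any one of the conditions (a), (b), (c) of Lemma 2.1 on the same sets $Y(x)$, with the value of $r$ given there. In particular, $r=\lfloor n/2\rfloor+1$ suffices if each $-\phi(x,\cdot)$ is QCN on $Y$, along arcs that may depend on $x$.*

*Proof.* The first statement follows from Lemma 2.1. Under the QCN assumption, the arc joining two points of $Y(x)$ stays in $Y(x)$. Hence (a) holds with $c=d=1$. ∎

*Remark 3.1.* Take $\phi(x,y)=\langle x,y\rangle$ and $x^*=0$ in Lemma 3.1. It follows that a compact set $S\subset\mathbb R^n$ has Carathéodory number at most $r$ if $S$ and all its intersections with supporting hyperplanes satisfy $w_r>n$.

Apply this to a finite simplicial complex, realized in the simplex on its vertex set, and represent the barycenter of that simplex. *If every nonempty induced subcomplex has no odd rational cohomology and total Betti number at most $c$, then $c$ faces cover all the vertices.* For flag complexes, a bound by some function of $c$, without the parity assumption, was conjectured by Kalai and Meshulam and proved by Scott and Seymour [19].

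## 4. SHARPNESS OF THE OPTIMALITY CONDITIONS

All problems in this section have $X=\mathbb R^n$ and $m=0$. In each of them $\phi$ is infinitely differentiable and strongly convex in $x$, and the unique solution is $x^*=0$. They satisfy (A) and (B-1)–(B-3), with segments as arcs.

We say that such a problem *needs $r$ points* if (3.2) cannot be satisfied with fewer than $r$ points of $Y(0)$ and multipliers not all zero. The same is then true of (3.5), for *every* system of arcs satisfying (B-1) along which the derivatives exist. Indeed, (3.5) and (2.1) show that $0$ minimizes $\sum\lambda_i\phi(\cdot,y^i)$, and this implies (3.2).

For a compact set $Y\subset\mathbb R^n$ with $0\in\operatorname{conv}Y$, put

$$\phi(x,y)=|x|^2+\langle x,y\rangle.\tag{4.1}$$

Then $f(x)\ge|x|^2$ and $Y(0)=Y$, and (3.2) becomes

$$\sum_i\lambda_iy^i=0,\qquad \lambda_i\ge0,\qquad\sum_i\lambda_i=1.\tag{4.2}$$

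Below, $\Delta\subset\mathbb R^n$ is a simplex with vertices $v_0,\dots,v_n$ and with $0$ in its interior.

THEOREM 4.1. *Let $n\ge1$, $d\ge1$ and $1\le c\le n+1$. For each of the cases (a), (b), (c) of Lemma 2.1, there is a problem of the form (4.1) in which every $Y(x)$ satisfies the condition of that case, and which needs the corresponding number $r$ of points.*

*Proof.* (a) Let $Y$ consist of $c-1$ vertices of $\Delta$, together with the $d$-skeleton of the face spanned by the other $n+2-c$ vertices. Each $Y(x)$ is the intersection of $Y$ with a face of $\Delta$. It thus consists of at most $c-1$ isolated points and possibly the $d$-skeleton of one simplex. So it has at most $c$ components and no cohomology in degrees $0<q<d$.

All barycentric coordinates of $0$ are positive. In (4.2), every vertex of $\Delta$ must therefore belong to the smallest face containing some $y^i$. The isolated vertices require $c-1$ points, and each further point accounts for at most $d+1$ vertices. The number of points is therefore at least

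$$c-1+\left\lceil\frac{n+2-c}{d+1}\right\rceil=c+\left\lfloor\frac{n+1-c}{d+1}\right\rfloor.$$

(b) Let $r=\lfloor\sqrt{n+1}\rfloor$. The Hermitian $r\times r$ matrices of trace zero form a Euclidean space of dimension $r^2-1\le n$, which we identify with a subspace of $\mathbb R^n$. We use the standard extremal set for rank bounds,

$$Y=\{uu^*-I/r:u\in\mathbb C^r,\ |u|=1\}.$$

Averaging over an orthonormal basis shows that $0\in\operatorname{conv}Y$. If $A_x$ is the orthogonal projection of $x$ onto this space of matrices, then $\langle x,uu^*-I/r\rangle=u^*A_xu$. Hence $Y(x)$ is the complex projective space of the top eigenspace of $A_x$, and it satisfies (b). Equation (4.2) expresses $I/r$ as a combination of matrices of rank one. This requires at least $r$ terms.

(c) Use the example of (a) with $d=n$. Each $Y(x)$ has at most $c$ components, all contractible, and the problem needs $c$ points. ∎

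The last statement of Corollary 3.1 cannot be improved by strengthening QCN to CN.

THEOREM 4.2. *For every $n\ge1$ there is a problem with infinitely differentiable data, strongly convex in $x$, in which $-\phi(x,\cdot)$ is CN on $Y$ for every $x$, and which needs $\lfloor n/2\rfloor+1$ points.*

*Proof.* Let $Y$ be the $1$-skeleton of $\Delta$, and let $t_i(y)$ be the barycentric coordinates. Put $\chi(s)=e^{-1/s}$ for $s>0$ and $\chi(s)=0$ for $s\le0$. Define

$$\psi_{ik}(x)=\sum_{l=0}^n\chi(\langle x,v_l-v_i\rangle)\,\chi(\langle x,v_l-v_k\rangle),$$

$$\phi(x,y)=C|x|^2+\langle x,y\rangle-\sum_{i<k}\psi_{ik}(x)\,t_i(y)t_k(y).$$

Since $\chi,\chi',\chi''$ are bounded, $\phi$ is strongly convex in $x$ for large $C$. The subtracted term is nonnegative and vanishes at the vertices, so

$$f(x)=C|x|^2+\max_i\langle x,v_i\rangle\ge C|x|^2.$$

The functions $\psi_{ik}$ and their gradients vanish at $0$. Hence $Y(0)=Y$, and (3.2) is again (4.2). By the count in Theorem 4.1(a), the problem needs $\lfloor n/2\rfloor+1$ points.

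Fix $x$, and call a vertex *top* if it maximizes $\langle x,\cdot\rangle$. Then $\psi_{ik}(x)=0$ if $v_i$ or $v_k$ is top, and $\psi_{ik}(x)>0$ otherwise. Thus $\phi(x,\cdot)$ is affine on edges with a top endpoint and strictly convex on the other edges. The set $Y(x)$ is the complete graph on the top vertices.

From each point outside $Y(x)$ there is a path to a top vertex along which $\phi(x,\cdot)$ strictly increases. On an edge with a top endpoint, move to that endpoint. Inside any other edge, strict convexity gives a strictly increasing path to one endpoint; then follow an edge from there to a top vertex.

Given $y^1,y^2\in Y$, define an arc in three parts. On $[0,\frac13]$, follow such a path from $y^1$, parametrized so that $\phi(x,\cdot)$ is affine in the parameter. On $[\frac23,1]$, do the same in reverse for $y^2$. Use a constant path if the point already lies in $Y(x)$. On $[\frac13,\frac23]$, join the two pieces inside $Y(x)$. Along this arc $\phi(x,\cdot)$ is piecewise affine, with slopes that are successively nonnegative, zero and nonpositive. It is therefore concave, and $-\phi(x,\cdot)$ is CN. ∎

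*Example 4.1 (odd degrees).* Repeat the construction of Theorem 4.1(b) with real symmetric $k\times k$ matrices, where $k\ge2$ and $n=k(k+1)/2-1$. Each $Y(x)$ is a real projective space, so its total rational Betti number is at most $2$. The problem nevertheless needs $k$ points. Without the parity assumption in (c), there is thus no bound in terms of the total rational Betti number alone. The same example shows that Definition 2.2 cannot treat odd degrees in the same way as even ones.

*Example 4.2 (a hypothesis at the solution only).* In (4.1), let $Y$ be the union of the edges $[v_0,v_i]$, $1\le i\le n$. Then $Y(0)$ is contractible, so $w_1(Y(0))=\infty$. Yet (4.2) requires a separate point for each of $v_1,\dots,v_n$, and the problem needs $n$ points. For $n\ge2$ it is therefore not enough to impose the hypothesis on $Y(x^*)$ alone.

## 5. DUALITY

Assume (B-1), and suppose that the right derivatives of all the functions exist along all the arcs. Restricting the Mond–Weir type dual of [15] to $r$ points gives

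$$(\mathrm D_r)\qquad\text{Maximize }\sum_{i=1}^r\lambda_i\phi(x,y^i)$$

over $x\in X$, $y^i\in Y(x)$, $\lambda\in\mathbb R^r_+$ and $\mu\in\mathbb R^m_+$, subject to

$$\sum_{i=1}^r\lambda_i=1,\qquad\sum_{j=1}^m\mu_jg_j(x)\ge0,$$

$$\sum_{i=1}^r\lambda_i\phi^+(H_{x,u}(0),y^i)+\sum_{j=1}^m\mu_jg_j^+(H_{x,u}(0))\ge0,\qquad\forall u\in X.\tag{5.1}$$

THEOREM 5.1. (i) *Assume in addition (B-2) and (B-3). Let $x^*$ solve (P), and suppose that some $\hat x\in X$ satisfies $g_j(\hat x)<0$ for all $j$. If $w_r(Y(x))>n$ for all $x\in X$, then $(\mathrm D_r)$ has an optimal solution with $x=x^*$, and its value is $f(x^*)$.*

(ii) *For each problem of Theorems 4.1 and 4.2, let $r$ be the number of points stated there. Then $(\mathrm D_s)$ is infeasible for $1\le s<r$, for every system of arcs satisfying the assumptions of this section.*

*Proof.* Let $u$ be feasible for (P), and let $(x,y,\lambda,\mu)$ be feasible for $(\mathrm D_s)$, with $s$ arbitrary. By (2.1) and (5.1),

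$$f(u)\ge\sum_i\lambda_i\phi(u,y^i)+\sum_j\mu_jg_j(u)\ge\sum_i\lambda_i\phi(x,y^i)+\sum_j\mu_jg_j(x)\ge\sum_i\lambda_i\phi(x,y^i)=f(x).\tag{5.2}$$

Under the assumptions of (i), Theorem 3.2 provides a feasible point of $(\mathrm D_r)$ with $x=x^*$ and value $f(x^*)$. It is optimal by (5.2).

For the problems in (ii), apply (5.2) with $u=0$. Since $0$ is the unique minimizer of $f$, every feasible point of $(\mathrm D_s)$ has $x=0$. Then (5.1) is condition (3.5) with $s$ points, which by Section 4 is impossible for $s<r$. ∎
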